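\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf\LARGE Global Terminal-Time Guarantees for Predictive Mirror Descent
under Stochastic Feedback without a Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

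\begin{abstract}
Prediction is added to mirror descent to damp the rotation that arises in weakly stable games. For the predictive-memory flow of Pan, Li, and Zhu, however, the known stochastic guarantee needs a growth condition that excludes purely rotational games. It also holds only near the equilibrium and becomes vacuous on long horizons. This letter removes all three restrictions for entropic geometry in nondegenerate affine monotone games, a class that contains almost every zero-sum matrix game. For noise intensity $\sigma$ below a fixed threshold, we bound the last-iterate Kullback--Leibler error from every initial state and at every horizon. After a transient, the error has mean $O(\sigma^2)$ and a power-law tail bound with exponent of order $1/\sigma^2$. Matching pennies shows that both orders are optimal and that a noise threshold is necessary. In general mirror geometry, we obtain a local bound without the growth condition and with an exponentially small exit probability.
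\end{abstract}

\section{Introduction}
Mirror descent lets the players of a game adapt their strategies from gradient feedback while respecting the geometry of their strategy sets. Its last iterate is fragile. In a zero-sum game with a fully mixed equilibrium, the noise-free flow is recurrent \cite{cycles}, and persistent noise drives it toward the boundary \cite{lotidis,cauvin}.

Pan, Li, and Zhu \cite{pan} derived a predictive mirror flow with a memory state from a stochastic differential game. Their Theorems 2 and 3 bound its terminal error, in expectation and with high probability, on the event that the path has stayed in an energy sublevel set $\{\V\le r\}$. They assume the growth condition
\begin{equation}\label{eq:growth}
\ip{\Psi(y)}{y-y^\star}\ge c_{\mathrm{vs}}D_{\phi^*}(x,x^\star),\qquad c_{\mathrm{vs}}>0,
\end{equation}
and they bound the exit probability by $(\V(Z_0)+bT)/r$ for a constant $b>0$. They leave open a nonlocal theory under weaker growth assumptions.

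Condition \eqref{eq:growth} already stabilizes mirror descent without prediction. It fails at every fully mixed equilibrium of a zero-sum matrix game, where its left side vanishes identically. This includes the numerical example of \cite{pan}. In such games all dissipation must come from prediction. On the simplex, that dissipation vanishes at the equilibria of the subgames on the faces, where noise can continue to inject energy. A global bound must therefore control the long visits that the path makes to these points.

This letter makes \textbf{three contributions}. Thm.~\ref{thm:local} removes \eqref{eq:growth} from the local theory in general mirror geometry and makes the exit probability exponentially small in $1/\sigma^2$. Thm.~\ref{thm:main}, the main result, gives global terminal-time bounds for entropic geometry, with no localization and with a failure term that decreases in the horizon. Thm.~\ref{thm:sharp} shows that the noise floor, the tail exponent, and the length of the transient have the right order, and that small noise is necessary. We analyze the flow of \cite{pan} unchanged and do not use its variational derivation.

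\noindent\textbf{Related Works.}
Without prediction, noisy regularized learning concentrates in strongly monotone games \cite{lotidis}, while in zero-sum games it moves toward the boundary \cite{bailey,engel,cauvin,lotidis}. With prediction, the closest stochastic results besides \cite{pan} are those of Hsieh et al.\ \cite{hsieh}. They treat extra-gradient with two stepsizes in unconstrained Euclidean space, where there are no faces. The idea of replacing growth by an invertible Jacobian in Assumption~\ref{ass:local} comes from their work. Azizian et al.\ \cite{azizian} obtain local rates for stochastic optimistic mirror descent under a second-order sufficiency condition. Global last-iterate convergence of optimistic entropic methods is known under exact feedback \cite{wei,orabona,laz1,laz2}; see \cite{gao,abdel} for higher-order flows. To our knowledge, no global concentration bound was known for an unregularized predictive entropic scheme with fixed parameters and persistent noise in zero-sum games.

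Our tools have several precedents. The energy below is a continuous-time analogue of the two-divergence potentials used for optimistic methods \cite{wei}. Its decay rests on the self-concordance of log-sum-exp \cite{bach}, which Lazarsfeld et al.\ \cite{laz1} used to explain slow dissipation near the boundary. Induction over faces is classical for random walks in orthants \cite{fayolle}, and the quantities $-\lambda_a$ below are the invasion rates of stochastic persistence \cite{benaim}. The basic criteria of those theories require a restoring drift of constant order. Here the drift at energy $r$ can be as small as order $1/r$, which is Lamperti's critical regime \cite{lamperti}. The main new step is to show that a visit to a face, however long, adds only a small expected amount of energy.

\section{Problem Formulation}
\noindent\textbf{Preliminaries and Notation.}
Norms are Euclidean, $f^*$ is the Fenchel conjugate of $f$, and $D_f(x',x)\triangleq f(x')-f(x)-\ip{\nabla f(x)}{x'-x}$. For a vector $v$, let $\osc v\triangleq\max_av_a-\min_av_a$. The positive constants $c,C$ may change between occurrences. They depend on the game, the geometry, and the parameters $\alpha,\eta$, but never on the noise, the horizon, or the initial state. ``Small $\sigma$'' means $0<\sigma\le\sigma_0$, where $\sigma_0\le1$ is such a constant.

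\noindent\textbf{Predictive Mirror Flow.}
Player $i$ has a convex strategy set $\mathcal Y_i$, a mirror potential $\phi_i$, and a cost $\psi_i$ that is convex in $y_i$. Let $\mathcal Y=\prod_i\mathcal Y_i$, $\phi=\sum_i\phi_i$, and $\Psi=\operatorname{col}(\nabla_i\psi_i)_i$. Fix a Nash equilibrium $y^\star$, so that $\ip{\Psi(y^\star)}{y-y^\star}\ge0$ on $\mathcal Y$. A state $z=(x,e)$ has realized profile $y=\nabla\phi^*(x)$ and predicted profile $\hat y=\nabla\phi^*(x+e)$. For $\alpha,\eta>0$, the process $Z_t=(X_t,E_t)$ solves
\begin{equation}\label{eq:flow}
\begin{aligned}
dX_t&=-\Psi(\hat Y_t)\,dt+dM^X_t,\\
dE_t&=-\alpha\big(E_t+\eta\Psi(Y_t)\big)dt+dM^E_t
\end{aligned}
\end{equation}
from a given state $Z_0$. Here $M=(M^X,M^E)$ is any continuous martingale with $M_0=0$ and $\tr[M]_t-\tr[M]_s\le\sigma^2(t-s)$ for $s\le t$. This covers the bounded Brownian diffusion of \cite{pan}, with $\sigma^2=\sigma_X^2+\sigma_E^2$.

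Let $M^*_t\triangleq\sup_{s\le t}\|M_s\|$. The exponential martingale inequality \cite{revuz}, applied to each coordinate, gives
\begin{equation}\label{eq:gauss}
\PP(M^*_t>u)\le C\ee^{-cu^2/(\sigma^2t)}.
\end{equation}
Let $z_t$ be the noise-free path from $Z_0$. While both paths stay in a region where the drift is Lipschitz, Gr\"onwall's lemma gives
\begin{equation}\label{eq:gronwall}
\|Z_t-z_t\|\le\ee^{Ct}M^*_t.
\end{equation}
The noise class is preserved under shifts by finite stopping times. All our estimates can therefore be applied conditionally from such a time, with parameters known at that time. We measure the error by the energy
\[
\V(z)\triangleq H(x)+\tfrac1{\alpha\eta}D_{\phi^*}(x+e,x),
\]
where $H(x)\triangleq\phi(y^\star)+\phi^*(x)-\ip{y^\star}{x}$.

\noindent\textbf{General Geometry.}
The local result needs only a condition at the equilibrium.

\begin{assumption}[Regular weakly stable equilibrium]\label{ass:local}
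We have $y^\star=\nabla\phi^*(x^\star)$ and $\Psi(y^\star)=0$. Near these points, $\phi^*$ is $C^2$ and $\Psi$ is $C^1$. The Hessian $P=\nabla^2\phi^*(x^\star)$ is positive definite. The matrix $J=P^{1/2}D\Psi(y^\star)P^{1/2}$ is invertible, and $0\le\ip{Jv}{v}<\|v\|^2/\eta$ for $v\ne0$.
\end{assumption}

For $C^2$ geometry, this follows from the assumptions of \cite{pan} whenever $\eta\|P\|\|D\Psi(y^\star)\|<1$, because \eqref{eq:growth} forces $\Psi(y^\star)=0$ and $J+J^\top\succ0$. It also allows skew-symmetric $J$. Some bound on $\eta$ is needed: for $\Psi(y)=y=x$ and $\eta>1$, the noise-free flow is unstable. Near $z^\star=(x^\star,0)$, both $\V$ and the energy of \cite{pan} are comparable to $\|z-z^\star\|^2$.

\noindent\textbf{Entropic Geometry.}
For the global result, $\mathcal Y_i$ is the simplex over a finite action set $\mathcal A_i$, there are $n$ actions in total, and $\phi(y)=\sum_ay_a\log y_a$. Then $\phi^*(x)=\sum_i\log\sum_{a\in\mathcal A_i}\ee^{x_a}$ and
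\[
\V(z)=\KL{y^\star}{y}+\tfrac1{\alpha\eta}\KL{y}{\hat y},
\]
where divergences are summed over players. Pinsker's inequality gives $\|y-y'\|^2\le\frac12\sum_i\|y_i-y_i'\|_1^2\le\KL{y}{y'}$.

Adding a constant to a player's block of $x$, $e$, or $\Psi$ does not affect play. We therefore project $X$, $E$, $\Psi$, and the noise onto the space $\Tan$ of vectors whose blocks sum to zero. The drift of \eqref{eq:flow} is globally Lipschitz, so the solution exists for all time. With $b\triangleq\max_{\mathcal Y}\|\Psi\|$,
\begin{equation}\label{eq:crude}
\begin{aligned}
\|X_t-X_0\|&\le bt+M^*_t,\\
\|E_t\|&\le\ee^{-\alpha t}\|E_0\|+(1-\ee^{-\alpha t})\eta b+2M^*_t.
\end{aligned}
\end{equation}
The last term bounds $\int_0^t\ee^{-\alpha(t-s)}dM^E_s$ by integration by parts. The \emph{size} of a state is $|z|\triangleq1+H(x)+\|e\|$. It is Lipschitz in $z$, and $\V(z)\le C|z|$.

For a support $S$, let $\Pi_S$ be the orthogonal projection onto the space $\Tan_S$ of vectors in $\Tan$ supported on $S$. A profile $p$ with support $S$ is a \emph{rest point} if $\Pi_S\Psi(p)=0$, that is, if each player is indifferent among the actions in use. For $a\in\mathcal A_i\setminus S$, put $\lambda_a(p)\triangleq\Psi_a(p)-\ip{p_i}{\Psi_i(p)}$.

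\begin{assumption}[Nondegenerate affine monotone game]\label{ass:global}
The geometry is entropic, and the following hold.

(a) $\Psi(y)-\Psi(y')=A(y-y')$ for a linear map $A$ on $\Tan$ with $0\le\ip{Av}{v}\le L\|v\|^2$.

(b) $\lambda_a(p)\ne0$ for every rest point $p$ and every action $a$ outside its support.

(c) $\eta L<1$ and $\alpha\ge B\triangleq\max_{i,y}\osc\Psi_i(y)$.
\end{assumption}

Zero-sum matrix games satisfy (a) with $L=0$, so every $\eta>0$ is allowed. Almost all of them satisfy (b). Indeed, a violation makes $k+1$ actions indifferent against a mixture of $k$ opposing actions, for some $k$. Then a $(k+1)\times k$ submatrix of the payoff matrix or its transpose, bordered by a column of ones, is singular. The equilibrium need not be fully mixed.

\section{Energy Dissipation and Global Stochastic Stability}
We first study the noise-free flow and its local response to noise. We then estimate the time needed to return from far away, which yields the terminal-time bounds.

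\subsection{Dissipation and rest points}

\begin{lemma}[Dissipation]\label{lem:diss}
Under Assumption~\ref{ass:global}, the noise-free flow satisfies $\dot\V\le-\mathcal D$, where
\[
\mathcal D\triangleq\ip{\Psi(\hat y)}{\hat y-y^\star}+(\eta^{-1}-L)\KL{\hat y}{y}
\]
and both terms are nonnegative.
\end{lemma}

\begin{proof}
Let $Q=\ip{\hat y-y-\nabla^2\phi^*(x)e}{\Psi(\hat y)}$. Differentiation gives
\begin{align*}
\dot\V={}&-\ip{\Psi(\hat y)}{\hat y-y^\star}+\ip{A(\hat y-y)}{\hat y-y}\\
&-\tfrac1\eta\ip{\hat y-y}{e}-\tfrac1{\alpha\eta}Q.
\end{align*}
We have $\ip{\hat y-y}{e}=\KL{\hat y}{y}+\KL{y}{\hat y}$, and the second term is at most $L\,\KL{\hat y}{y}$. On one block, $D^3\phi_i^*[e,e,u]$ is the mean of $(e-\bar e)^2(u-\bar u)$ under the softmax distribution, where bars denote means. Its absolute value is thus at most $(\osc u)D^2\phi_i^*[e,e]$. Taylor's formula with integral remainder gives $|Q|\le B\,D_{\phi^*}(x+e,x)\le\alpha\KL{y}{\hat y}$, which proves the inequality. The first term of $\mathcal D$ is nonnegative by monotonicity.
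\end{proof}

Let $S^\star$ be the support of $y^\star$. Let $\mathcal P$ be the set of rest points $p$ with $\ip{\Psi(p)}{p-y^\star}=0$. The \emph{face game} of a rest point with support $S$ has action set $S$ and pseudo-gradient $\Pi_S\Psi$.

\begin{lemma}[Rest points]\label{lem:rest}
Let Assumption~\ref{ass:global} hold, and let $p$ be a rest point with support $S$.

(i) The map $A_S\triangleq\Pi_SA|_{\Tan_S}$ is invertible, and no other rest point has support $S$. The face game satisfies Assumption~\ref{ass:global} and has equilibrium $p$.

(ii) If $p\in\mathcal P\setminus\{y^\star\}$, then $S\subsetneq S^\star$, some $a\in S^\star\setminus S$ has $\lambda_a(p)<0$, and
\begin{equation}\label{eq:neutral}
|\ip{\Psi(y)}{p-y^\star}|\le C\textstyle\sum_{a\notin S}y_a,\qquad y\in\mathcal Y.
\end{equation}
In particular, $\mathcal P$ is finite and $y^\star$ is the only equilibrium.
\end{lemma}

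\begin{proof}
(i) Suppose $A_Sv=0$ with $v\ne0$. Then $\Pi_S\Psi$ vanishes along $p+tv$. When a coordinate in $S$ first reaches zero, we obtain a rest point that violates (b). Two rest points with support $S$ differ by an element of $\ker A_S$, so they coincide. Conditions (a)--(c) pass to the face by restriction.

(ii) Let $v=p-y^\star$. Both terms in $0=\ip{\Psi(y^\star)}{v}+\ip{Av}{v}$ are nonnegative, so both vanish. The first gives $S\subseteq S^\star$ by (b), and the inclusion is strict by (i). The identity $0=-\ip{\Psi(p)}{v}=\sum_{a\in S^\star\setminus S}\lambda_a(p)y^\star_a$ and (b) then give a negative $\lambda_a(p)$. The second gives $A^\top v=-Av$, so $\ip{\Psi(y)}{v}=\ip{\Psi(y^\star)-\Psi(p)}{y-p}$. Both $\Psi(y^\star)$ and $\Psi(p)$ are blockwise constant on $S$, which proves \eqref{eq:neutral}. Finally, every equilibrium lies in $\mathcal P$ by monotonicity and has no negative $\lambda_a$.
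\end{proof}

\subsection{Local stability without growth}
Define the Lipschitz error coordinate $w(z)\triangleq z-z^\star$ under Assumption~\ref{ass:local}. Under Assumption~\ref{ass:global}, define instead
\[
w(z)\triangleq\big(\sqrt y-\sqrt{y^\star},\ e+\eta\Psi(y^\star)\big),
\]
with coordinatewise square roots. Let $\Ball_\rho\triangleq\{z:\|w(z)\|\le\rho\}$.

\begin{lemma}[Local contraction]\label{lem:contr}
Under either assumption, there are $\rho_0>0$ and $K\ge1$ such that every $z_0\in\Ball_{\rho_0}$ satisfies $\V(z_0)\le C\|w(z_0)\|^2$ and $\|w(z_t)\|\le K\ee^{-ct}\|w(z_0)\|$.
\end{lemma}

\begin{proof}
Under Assumption~\ref{ass:local}, set $u=P^{1/2}(x-x^\star)$ and $v=P^{1/2}e$. The linearized flow is $\dot u=-J(u+v)$, $\dot v=-\alpha v-\alpha\eta Ju$. Along it, $\frac12\|u\|^2+\frac1{2\alpha\eta}\|v\|^2$ has derivative
\[
-\ip{J(u+v)}{u+v}+\ip{Jv}{v}-\tfrac1\eta\|v\|^2\le-c\|v\|^2.
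\]
If $v\equiv0$, then $Ju\equiv0$ and so $u\equiv0$. By LaSalle's principle the linearization is Hurwitz, which implies local exponential stability.

Under Assumption~\ref{ass:global}, put $\chi=\sqrt y$. For $a\in\mathcal A_i$,
\begin{equation}\label{eq:sphere}
\dot\chi_a=-\tfrac12\chi_a\big(\Psi_a(\hat y)-\ip{y_i}{\Psi_i(\hat y)}\big),\quad \hat y_a\propto y_a\ee^{e_a}.
\end{equation}
With the memory equation, this is a smooth flow on a product of spheres times $\Tan$. Its linearization at $w=0$ is block triangular with three blocks. The coordinates $\chi_a$, $a\notin S^\star$, have eigenvalues $-\lambda_a(y^\star)/2<0$. The face game of $y^\star$ satisfies Assumption~\ref{ass:local} on $\Tan_{S^\star}$, by Lemma~\ref{lem:rest}(i) and $\nabla^2\phi^*\preceq I$, so its block is Hurwitz. The part of $e$ orthogonal to $\Tan_{S^\star}$ has eigenvalue $-\alpha$ and does not feed back.

In both cases, $\V$ is $O(\|w\|^2)$ by Taylor expansion. In the second case this uses that $\V$ is smooth in $(\chi,e)$ near $w=0$, where it attains its minimum value $0$.
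\end{proof}

\begin{theorem}\label{thm:local}
Under either assumption, let $\rho\le\rho_0$ and $Z_0\in\Ball_{\rho/(4K)}$. Let $\zeta$ be the first time at which $\|w(Z_t)\|=\rho$. For all $\sigma>0$ and $T\ge0$,
\[
\PP(\zeta\le T)\le C(1+T)\,\ee^{-c\rho^2/\sigma^2}.
\]
Moreover, there is $\Gamma\ge0$ with $\EE\ee^\Gamma\le2$ such that, on $\{\zeta>T\}$,
\[
\V(Z_T)\le C\ee^{-cT}\|w(Z_0)\|^2+C\sigma^2\Gamma.
\]
\end{theorem}

\begin{proof}
Shrink $\rho_0$ so that the drift is Lipschitz on $\Ball_{K\rho_0}$. Choose $t_1$ so that the noise-free flow halves $\|w\|$ in time $t_1$. Let $w_k=\|w(Z_{kt_1})\|$, and let $m_k$ be the maximum of $\|M_t-M_{kt_1}\|$ on $[kt_1,(k+1)t_1]$. Up to time $\zeta$, \eqref{eq:gronwall} gives
\[
w_{k+1}\le\tfrac12w_k+C_1m_k,\qquad\|w(Z_t)\|\le Kw_k+C_1m_k
\]
for $t$ in that interval. Let $j=\lfloor T/t_1\rfloor$. If $m_k\le\rho/(8KC_1)$ for all $k\le j$, then $w_k\le\rho/(4K)$ for these $k$, and $\zeta>T$. A union bound with \eqref{eq:gauss} proves the first claim.

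On $\{\zeta>T\}$, iteration gives $\|w(Z_T)\|\le K2^{-j}w_0+C\Xi$, where $\Xi=\sum_{k\le j}2^{k-j-1}m_k$. By \eqref{eq:gauss}, $\EE\ee^{cm_k^2/\sigma^2}\le2$ for small $c$. Jensen's inequality shows that $\Gamma=c\,\Xi^2/\sigma^2$ has the required property.
\end{proof}

\subsection{Return times, expected terminal error, and concentration}
From now on Assumption~\ref{ass:global} holds. Fix $\rho\in(0,\rho_0]$ and let $\tau$ be the hitting time of $\Ball_\rho$. The constants in the next two lemmas may depend on $\rho$.

\begin{lemma}[Return from any distance]\label{lem:key}
There is $\Lambda\ge2$ such that, for small $\sigma$ and every $r\ge|Z_0|$,
\[
\PP\Big(\tau\le\Lambda r^2,\ \sup_{t\le\tau}|Z_t|<\Lambda r\Big)\ge1-\ee^{-c/\sigma^2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. It cuts the path into rounds of length $O(r)$, each of which removes a fixed amount of energy up to a martingale increment and a rare error. About $r$ rounds are needed, and over their total length $O(r^2)$ the martingale is only of order $\sigma r$.

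\begin{lemma}[Excursions]\label{lem:exc}
There is $u_0\ge2$ such that, for small $\sigma$, all $u\ge u_0$, $r\ge|Z_0|$, and $T\ge0$, each of the following events has probability at most $u^{-c/\sigma^2}$:

(i) $\tau>u^2r^2$ or $\sup_{t\le\tau}|Z_t|>ur$;

(ii) $\tau\le T$, and either $|Z_T|>u$ or $Z$ avoids $\Ball_\rho$ throughout $[(T-u^2)_+,T]$.
\end{lemma}

\begin{proof}
(i) Make successive attempts $k=0,1,\dots$ to reach $\Ball_\rho$. Attempt $k$ starts with size at most $\Lambda^kr$. It is abandoned when the size reaches $\Lambda^{k+1}r$ or when time $\Lambda^{2k+1}r^2$ has elapsed. By Lemma~\ref{lem:key}, the first $j$ attempts all fail with probability at most $\ee^{-cj/\sigma^2}$. Otherwise $\tau\le\Lambda^{2j}r^2$, and the size is at most $\Lambda^jr$ until $\tau$. Take $j=\lfloor\log_\Lambda u\rfloor$.

(ii) The size is bounded on $\Ball_\rho$. For large $u_0$, the event therefore implies that the last visit to $\Ball_\rho$ up to time $T$ lies in $[T-j-1,T-j)$ for some integer $0\le j<T$. Fix $j$ and put $v=\max\{u,\sqrt{j+1}\}$. By \eqref{eq:gauss} and \eqref{eq:crude}, the probability that such a visit occurs and $|Z_{T-j}|>\sqrt v$ is at most $C\ee^{-cv/\sigma^2}$.

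Now restart at time $T-j$ with size at most $\sqrt v$. If $j+1>u^2$, the event forces the path to avoid $\Ball_\rho$ for time $j=v^2-1$. Otherwise it forces the size to exceed $v$ before the path returns. Apply (i) with $(\sqrt v,\sqrt v/2)$ in place of $(r,u)$. The index $j$ contributes at most $v^{-c/\sigma^2}$ in total. The sum over $j$ is at most $Cu^{2-c/\sigma^2}$, which gives the claim after decreasing $c$.
\end{proof}

\begin{theorem}[Global terminal-time bounds]\label{thm:main}
Under Assumption~\ref{ass:global}, there are $\sigma_0,c,C>0$, depending only on the game, $\alpha$, and $\eta$, with the following property. For $0<\sigma\le\sigma_0$, any initial state $Z_0$, and any $T>0$, define
\[
\epsilon_T\triangleq\min\big\{1,\ C|Z_0|^2/T\big\}^{c/\sigma^2}.
\]
Then
\begin{equation}\label{eq:mean}
\EE\V(Z_T)\le C\big(\ee^{-cT}+|Z_0|\,\epsilon_T+\sigma^2\big),
\end{equation}
and for every $r\ge0$,
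\begin{equation}\label{eq:tail}
\PP\big(\V(Z_T)>C\ee^{-cT}+r\big)\le C(1+r)^{-c/\sigma^2}+\epsilon_T.
\end{equation}
Both bounds also apply to $\KL{y^\star}{Y_T}$ and to $\|Y_T-y^\star\|^2$.
\end{theorem}

\begin{proof}
Take $\rho=\rho_0/(4K)$ and $\Omega_0=\{\tau\le T/2\}$. Lemma~\ref{lem:exc}(i) gives $\PP(\Omega_0^{\mathsf c})\le\epsilon_T^2$ for suitable constants. For \eqref{eq:tail}, it remains to show
\begin{equation}\label{eq:tail0}
\PP\big(\Omega_0,\ \V(Z_T)>C\ee^{-cT}+r\big)\le C(1+r)^{-c/\sigma^2}.
\end{equation}
For $r$ above a constant $r_1$, this follows from Lemma~\ref{lem:exc}(ii) and $\V\le C|z|$.

For $r\le r_1$, let $t_2=\min\{T/2,\sigma^{-2}\}$ and $T'=T-t_2$. Let $s$ be the first visit to $\Ball_\rho$ from time $(T'-u_0^2)_+$ on. By Lemma~\ref{lem:exc}(ii) at time $T'$, we have $\PP(\Omega_0,\,s>T')\le\ee^{-c/\sigma^2}$. On $\{s\le T'\}$, apply Thm.~\ref{thm:local} from time $s$, with radius $\rho_0$ and horizon $T-s\in[t_2,t_2+u_0^2]$. The exit probability is at most $C\sigma^{-2}\ee^{-c/\sigma^2}$. Since $\ee^{-ct_2}\le\ee^{-cT/2}+C\sigma^2$, in the absence of an exit we have
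\[
\V(Z_T)\le C\ee^{-cT}+C\sigma^2(1+\Gamma).
\]
The left side of \eqref{eq:tail0} is thus at most $C\ee^{-c/\sigma^2}+C\ee^{-cr/\sigma^2}$. This proves \eqref{eq:tail0} for $r\le r_1$.

Integrating \eqref{eq:tail0} over $r$ gives $\EE[\V(Z_T)\mathbf 1_{\Omega_0}]\le C\ee^{-cT}+C\sigma^2$. Lemma~\ref{lem:exc}(i) on $\{\tau>T\}$ and Lemma~\ref{lem:exc}(ii) on $\{\tau\le T\}$ give $\EE|Z_T|^2\le C|Z_0|^2$. By Cauchy--Schwarz, $\Omega_0^{\mathsf c}$ contributes at most $C|Z_0|\epsilon_T$. This proves \eqref{eq:mean}.
\end{proof}

\begin{remark}[Confidence form and deterministic limit]
For $\delta\in(0,1)$, with probability at least $1-\delta-\epsilon_T$,
\[
\V(Z_T)\le C\ee^{-cT}+\big[(C/\delta)^{C\sigma^2}-1\big].
\]
The bracket is $O(\sigma^2\log(2/\delta))$ when $\delta\ge\ee^{-1/\sigma^2}$. The term $\epsilon_T$ tends to $0$ as $T\to\infty$, whereas the exit term of \cite[Thm.~3]{pan} reaches $1$ in finite time. Taking $M=0$ and $\sigma\to0$ gives $\V(z_T)\le C\ee^{-cT}$ for $T>C|z_0|^2$, with no residual floor.
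\end{remark}

\begin{remark}[Stationary laws]\label{rem:inv}
Suppose that $y^\star$ is fully mixed and that $M=\int\Sigma(Z)\,dW$ for a Brownian motion $W$ and a bounded Lipschitz $\Sigma$. Then $Z$ is Feller and $\V$ has compact sublevel sets. By the Krylov--Bogolyubov theorem, $\sup_T\EE\V(Z_T)<\infty$ implies that an invariant probability measure exists. By \eqref{eq:mean}, this is the case for small $\sigma$. Integrating \eqref{eq:tail} over the initial state and letting $T\to\infty$ shows that every such measure $\pi$ then satisfies $\pi(\V>r)\le C(1+r)^{-c/\sigma^2}$. Without prediction, a zero-sum game under nondegenerate noise has no interior stationary law \cite{lotidis}.
\end{remark}

\subsection{Sharpness and matching pennies}
The biased matching-pennies game simulated in \cite{pan} has payoff matrix $\bigl[\begin{smallmatrix}1&-1\\-1&8\end{smallmatrix}\bigr]$. It violates \eqref{eq:growth}, but it satisfies Assumption~\ref{ass:global} for all $\alpha\ge9$ and $\eta>0$. Standard matching pennies, with matrix $\bigl[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\bigr]$, shows that the orders in Thm.~\ref{thm:main} cannot be improved.

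\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass:global} hold with $L=0$, with $y^\star$ fully mixed, and with $d\triangleq\dim\Tan\ge1$. Take $M^E=0$ and $M^X=\sigma W/\sqrt d$, where $W$ is a standard Brownian motion on $\Tan$.

(i) If $\sigma^2>d\eta B^2\ee^{2\eta B}$, then there is no invariant probability measure, and $\sup_T\EE\V(Z_T)=\infty$.

(ii) In matching pennies with $0<\sigma\le1$, every invariant probability measure $\pi$ satisfies
\[
\textstyle\int\V\,d\pi\ge c\sigma^2,\qquad\int\V^{C/\sigma^2}d\pi=\infty.
\]

(iii) In matching pennies with $\sigma=0$ and $E_0=0$, we have $(1+\V(Z_T))^2\ge c|Z_0|^2-CT$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. By (ii) and Remark~\ref{rem:inv}, the stationary moments of the error become infinite at an order $\Theta(1/\sigma^2)$. In particular, the power law in \eqref{eq:tail} cannot be replaced by an exponential tail. By (iii), a transient of length $|Z_0|^2$ is unavoidable.

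\section{Conclusion}
In nondegenerate affine monotone games with entropic geometry, the memory channel alone keeps noisy mirror play concentrated near equilibrium, from every initial state and over unbounded horizons. The error is of order $\sigma^2$, and in the worst case excursions toward the boundary give it a polynomial tail.

Unlike those of \cite{pan}, our constants are not explicit, because they come from linearization and compactness. For nonlinear games and other geometries we prove only the local bound. Degenerate games, the range $\alpha<B$, and the exact noise threshold remain open.

\appendix

\subsection{Proof for Lemma~\ref{lem:key}}\label{app:key}
We use induction on the number $n$ of actions. The case $\Tan=\{0\}$ is trivial. By Lemma~\ref{lem:rest}, we may assume Lemma~\ref{lem:key}, and hence Lemma~\ref{lem:exc}, for the face game of every $p\in\mathcal P\setminus\{y^\star\}$. The constants are fixed in the order $R,\varepsilon_0,\gamma,\varepsilon,\ell_0,\beta,T_0,\vartheta$, with $\sigma_0$ last. The steps and rounds defined below only partition time and do not alter the dynamics. We write $\Delta$ for an increment over a step or a round.

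Put $R=\max\{2\eta b+6,\sqrt{2/\alpha}\}$. For $p\in\mathcal P$, let
\[
\V_p\triangleq\KL{p}{y}+\tfrac1{\alpha\eta}\KL{y}{\hat y}.
\]
Then $\V_{y^\star}=\V$ and $\|\nabla_z\V_p\|\le C(1+\|e\|)$. Moreover,
\begin{equation}\label{eq:linear}
\V-\V_p=\ip{p-y^\star}{x}+\text{const}.
\end{equation}
This difference is affine in $x$, so it has no It\^o correction.

For $p\ne y^\star$ with support $S$, write $\lambda_a=\lambda_a(p)$. Define the gaps $g_a(x)\triangleq\ip{p_i}{x_i}-x_a$ for $a\in\mathcal A_i\setminus S$, and the \emph{depth} $\ell\triangleq\min_{a\notin S}g_a$. Since $-\log y_a-g_a=-\ip{p_i}{\log y_i}$,
\begin{equation}\label{eq:gap}
0\le-\log y_a-g_a\le\V_p+\log n.
\end{equation}

\noindent\textbf{1) Dissipation on the closed simplex.}
By \eqref{eq:sphere} and \eqref{eq:crude}, the noise-free flow in the variables $(y,e)$ extends to the compact forward-invariant set $\mathcal K=\mathcal Y\times\{\|e\|\le R\}$. It preserves supports. The function $\mathcal D$ is continuous on $\mathcal K$, and each $\V_p$ is continuous with values in $[0,\infty]$.

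Let $I=\int_0^1\mathcal D\,dt$, a continuous function of the initial point in $\mathcal K$. Suppose $I=0$, and let $S$ be the support of $y$. Then $\hat y=y$ on $[0,1]$, which means $\Pi_Se\equiv0$. The memory equation gives $\Pi_S\Psi(y)=0$, and $\mathcal D=0$ then gives $y\in\mathcal P$. Hence
\begin{equation}\label{eq:pos}
I>0\quad\text{wherever}\quad\min\nolimits_{p\in\mathcal P}\V_p>0.
\end{equation}

By Pinsker's inequality, $y$ and $\hat y$ are within $C\sqrt{\V_p}$ of $p$. Choose $\varepsilon_0$ so that the sets $\{\V_p\le\varepsilon_0\}$ are disjoint and, on each of them,
\begin{equation}\label{eq:near}
\begin{aligned}
&y_a,\hat y_a\ge p_a/2&&\text{if }a\in S,\\
&\Psi_a(\hat y)-\ip{p_i}{\Psi_i(\hat y)}\le\lambda_a/2&&\text{if }\lambda_a<0.
\end{aligned}
\end{equation}
The first line bounds $\Pi_Sx=\Pi_S\log y$ and $\Pi_S(x+e)=\Pi_S\log\hat y$. The left side of the second line is the noise-free derivative $\dot g_a$. By \eqref{eq:pos} and compactness, there is $\gamma\in(0,\varepsilon_0]$ with $I\ge\gamma$ on every set $\mathcal K\cap\{\V_p=\varepsilon_0\}$. Put $\varepsilon=\gamma/8$.

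\noindent\textbf{2) Face steps.}
Fix $p\in\mathcal P\setminus\{y^\star\}$ and a large constant $\ell_0\ge3$. Call a state of depth $\ell>0$ \emph{admissible} if $\V_p\le\varepsilon$ and $\|e\|\le R(\ell/\ell_0)^{1/3}$.

A \emph{face step} starts from an admissible state of depth $\ell\ge\ell_0$. Shift its starting time to $0$, and set $h=\sqrt\ell$ and $\mu=(\ell/\ell_0)^{1/3}$. Let $Z'$ solve \eqref{eq:flow} for the face game, with initial state $\Pi_SZ_0$ and noise $\Pi_SM$. Let $\V'$ be the energy of that game. The step ends at
\[
t=\min\big\{2h,\ \inf\{s\ge h:\V'(Z'_s)\le\varepsilon/2\}\big\}.
\]
It \emph{succeeds} if $\V'(Z'_t)\le\varepsilon/2$ and $M^*_t\le\mu$.

We claim that, for large $\ell_0$, a successful step ends in an admissible state of depth at least $\ell/2$, and
\begin{gather}
\sgn(\lambda_a)\,\Delta g_a\ge|\lambda_a|t/2\ge1,\qquad a\notin S,\label{eq:move}\\
\Delta(\V-\V_p)\le\ee^{-\ell/2}+\ip{p-y^\star}{M^X_t}.\label{eq:cost}
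\end{gather}
The constants in the proof of this claim do not depend on $\ell_0$, because $\mu\le\ell^{1/3}$.

During a successful step, \eqref{eq:crude} gives $\|X_s-X_0\|+\|E_s\|\le Ch$. By \eqref{eq:gap}, both $Y_s$ and $\hat Y_s$ put mass at most $\omega\triangleq n\ee^{-\ell+Ch}$ outside $S$. With \eqref{eq:linear} and \eqref{eq:neutral}, this proves \eqref{eq:cost}.

The mirror map of the face game is the original one conditioned on $S$. Thus $\Pi_SZ$ solves the equation of $Z'$ up to a drift error $C\omega$, and Gr\"onwall's lemma gives $\|\Pi_SZ_t-Z'_t\|\le C\omega\ee^{Ch}$. The two log-sum-exp functions differ by $O(\omega)$ along the step, so also $|\V_p(Z_t)-\V'(\Pi_SZ_t)|\le Ch\omega$. Since $h=\sqrt\ell$, we conclude that $\V_p(Z_t)\le\varepsilon/2+\ee^{-\ell/2}\le\varepsilon$.

Let $\hat Y^S_s$ be $\hat Y_s$ conditioned on $S$ in each block, and let $v=\int_0^t(\hat Y^S_s-p)\,ds\in\Tan_S$. Because $\Psi$ is affine,
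\[
X_t-X_0=-t\Psi(p)-Av+O(\ell^{1/3}).
\]
Apply $\Pi_S$. The left side becomes bounded, by \eqref{eq:near} at both endpoints, and $\Pi_S\Psi(p)=0$. Since $A_S$ is invertible, $v=O(\ell^{1/3})$. Hence $\Delta g_a=\lambda_at+O(\ell^{1/3})$. As $\sqrt\ell\le t\le2\sqrt\ell$, this proves \eqref{eq:move} and the bound on the new depth. Finally, \eqref{eq:crude} gives $\|E_t\|\le(\eta b+3)\mu\le R\mu/2$, so the new state is admissible. This proves the claim.

Next we bound the failure probability. The initial size of $Z'$ is bounded by \eqref{eq:near}. Apply Lemma~\ref{lem:exc} to the face game, with a target ball contained in $\{\V'\le\varepsilon/2\}$. Part (i) bounds the probability of no visit by time $2h$. Part (ii), with $T=2h$ and $u=\sqrt h$, bounds the probability of an earlier visit but none in $[h,2h]$. Fix $\ell_0$ large enough for these applications, for the claim, and for
\begin{equation}\label{eq:l0}
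n\textstyle\sum_{j\ge0}\ee^{-(\ell_0+j)/2}\le\varepsilon.
\end{equation}
Constants may now depend on $\ell_0$. By \eqref{eq:gauss}, $\PP(M^*_{2h}>\mu)\le C\exp(-c\ell^{1/6}/\sigma^2)$. For small $\sigma$, it follows that
\begin{equation}\label{eq:fail}
\PP(\text{the face step fails})\le\ell^{-c/\sigma^2}.
\end{equation}

\noindent\textbf{3) Approach and exit steps.}
By \eqref{eq:gap}, we can choose $\beta\in(0,\varepsilon/2]$ so that $\V_p\le2\beta$ implies $\ell\ge\ell_0$ for each $p\in\mathcal P\setminus\{y^\star\}$. For a large integer $T_0$, the noise-free flow from a state $z_0$ with $\|e_0\|\le R$ has the following two properties.

\emph{Approach.} If $\V(z_0)\ge2\gamma$, then at some integer time $t\in[1,T_0]$, either
\[
\text{(A)}\ \ \V(z_t)\le\V(z_0)-\gamma\qquad\text{or}\qquad\text{(B)}\ \ \V_p(z_t)\le\beta
\]
for some $p\in\mathcal P\setminus\{y^\star\}$. Indeed, by \eqref{eq:pos}, $I$ has a positive lower bound on $\mathcal K\cap\{\min_p\V_p\ge\beta\}$. A path that is in this set at all integer times eventually satisfies (A), within a uniform time. Also, $\V(z_t)\le\beta$ implies (A).

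\emph{Exit.} If $\V_p(z_0)\le\varepsilon$ and $g_a\le\ell_0$ for some $a$ with $\lambda_a<0$, then (A) holds at $t=T_0$. Indeed, while $\V_p\le\varepsilon_0$, the gap $g_a$ decreases at speed at least $|\lambda_a|/2$ by \eqref{eq:near}, and it is bounded below by \eqref{eq:gap}. So $\V_p$ reaches $\varepsilon_0$ by time $C\ell_0$, and $\V$ drops by at least $\gamma$ in the next unit of time.

An \emph{approach step} or \emph{exit step} runs the noisy process for the time $t$ just described, taking the least such $t$ for an approach step. It \emph{succeeds} if $M^*_t\le\vartheta$. Noise-free paths satisfy $\|e_t\|\le R-c$ for $t\ge1$. By \eqref{eq:gronwall}, we can therefore fix $\vartheta$ so that success implies $\|E_t\|\le R$ and $|\V_p(Z_t)-\V_p(z_t)|\le\beta$ for all $p\in\mathcal P$. By \eqref{eq:gauss}, such a step fails with probability at most $\ee^{-c/\sigma^2}$.

\noindent\textbf{4) Rounds.}
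A \emph{round} starts from a state with $\|e\|\le R$ and $\V\ge2\gamma$, and begins with an approach step. In case (A), it ends there. In case (B), the new state is admissible with depth at least $\ell_0$. We then repeat face steps until the depth falls below $\ell_0$, and finish with an exit step. The exit step applies for two reasons: admissibility now gives $\|e\|\le R$, and by \eqref{eq:move} only a gap with $\lambda_a<0$ can fall below $\ell_0$.

If a step fails, the remaining steps are dropped. The round then ends at the first time, from the end of that step on, at which $\|E\|\le R$. In this case let $\xi$ be the sum of $1$, the time from the start of the failed step to the end of the round, and the largest displacement of $M$ from its initial value over that period. If no step fails, let $\xi=0$.

Let $\ell_1,\ell_2,\dots$ be the starting depths of the face steps attempted in a round. Each is the current value of one of the gaps. By \eqref{eq:move}, the values of a given gap at these starting times are at least $1$ apart. Thus, for decreasing $f\ge0$,
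\begin{equation}\label{eq:sum}
\textstyle\sum_{k\ge1}f(\ell_k)\le n\sum_{j\ge0}f(\ell_0+j).
\end{equation}
This bound does not depend on the length of the visit.

Let $N$ be the martingale with $N_0=0$, with $dN=\ip{p-y^\star}{dM^X}$ during face steps at $p$, and with $dN=0$ otherwise. It satisfies $[N]_t\le C\sigma^2t$. We show that a round starting with energy $\V_{\mathrm{in}}$ satisfies
\begin{gather}
\Delta\V\le-\gamma/2+\Delta N+C\xi,\label{eq:r1}\\
\text{duration}\le C(1+\V_{\mathrm{in}})+\xi,\label{eq:r2}\\
\EE\xi\le\ee^{-c/\sigma^2},\label{eq:r3}
\end{gather}
where the expectation is conditional on the past at its start.

Consider \eqref{eq:r1}. A successful approach step changes $\V$ by at most $\beta-\gamma$ in case (A) and by at most $\beta$ in case (B). Over the whole run of successful face steps, $\V_p$ increases by at most $\varepsilon$. By \eqref{eq:cost}, \eqref{eq:sum}, and \eqref{eq:l0}, that run increases $\V-N$ by at most $2\varepsilon$. A successful exit step changes $\V$ by at most $\beta-\gamma$. Since $2\beta+2\varepsilon\le\gamma/2$, this proves \eqref{eq:r1} when no step fails. After the start of a failed step, $H$ and $N$ change by at most $C\xi$, and $\V\le H+C$ at the end of the round. As $\xi\ge1$, \eqref{eq:r1} holds in this case too.

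For \eqref{eq:r2}, take $a\in S^\star\setminus S$ with $\lambda_a<0$, as in Lemma~\ref{lem:rest}(ii). When the face steps begin, $g_a\le-\log y_a\le C(1+\V_{\mathrm{in}})$, because $y^\star_a>0$. This gap stays positive at the end of each successful face step. By \eqref{eq:move}, these steps last at most $C(1+\V_{\mathrm{in}})$ in total.

For \eqref{eq:r3}, It\^o's formula shows that $\|E\|^2$ has drift at most $-\alpha R^2+\sigma^2\le-1$ while $\|E\|\ge R$. If a failed step ends with memory $e$, the remaining time therefore has mean at most $\|e\|^2$. By Doob's inequality, the largest displacement of $M$ over that time has mean at most $2\|e\|$.

Now consider a step of maximal length $\bar h$, equal to $T_0$ or $2\sqrt\ell$. It starts with $\|E\|\le R\bar h$. Let $m$ be the largest displacement of $M$ during the step, so that $\EE m^4\le C\bar h^2$. By \eqref{eq:crude} and Cauchy--Schwarz, the conditional contribution of this step to $\EE\xi$ is at most
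\[
C\,\EE\big[(\bar h^2+m^2)\mathbf 1_{\text{failure}}\big]\le C\bar h^2\,\PP(\text{failure})^{1/2}.
\]
For small $\sigma$, this is at most $\ee^{-c/\sigma^2}$ for an approach or exit step. By \eqref{eq:fail}, it is at most $\ee^{-c/\sigma^2}\ell^{-2}$ for a face step. Summing over the attempted steps and using \eqref{eq:sum} proves \eqref{eq:r3}.

\noindent\textbf{5) Descent.}
Let $r\ge|Z_0|$ and $t_0=\alpha^{-1}\log r$. The integral $\int_0^{t_0}\ee^{-\alpha(t_0-s)}dM^E_s$ has quadratic variation at most $\sigma^2/(2\alpha)$. Hence $\|E_{t_0}\|\le\eta b+2\le R$, except with probability $C\ee^{-c/\sigma^2}$.

From $t_0$, run rounds as long as they start with $\V\ge2\gamma$, up to a maximum of $\bar k=\lceil C_2r\rceil$ rounds. Let $\xi_k$ be the value of $\xi$ in round $k$. For any fixed constants $C_2$ and $C_3$, the event
\[
\sum\nolimits_k\xi_k\le r,\qquad\sup_{t\le C_3r^2}\big(\|M_t\|+|N_t|\big)\le r
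\]
fails with probability at most $C\ee^{-c/\sigma^2}$. This follows from \eqref{eq:r3} with Markov's inequality, and from \eqref{eq:gauss} applied to $M$ and $N$. We work on this event.

By \eqref{eq:crude} and \eqref{eq:r1}, if round $k$ ends by time $C_3r^2$, then its final energy is at most $C_4r-k\gamma/2$. The same bound with $k=0$ holds at $t_0$. Here $C_4$ does not depend on $C_2$ or $C_3$. Choose $C_2=2C_4/\gamma$. Then choose $C_3$ so that
\[
t_0+\bar k\,C(1+C_4r)+r\le C_3r^2\qquad\text{for all }r\ge1,
\]
with $C$ from \eqref{eq:r2}. By \eqref{eq:r2} and induction on $k$, every round ends by time $C_3r^2$. So after at most $\bar k$ rounds the state lies in $\mathcal K\cap\{\V\le2\gamma\}$. Each round starts with size $O(r)$ and lasts $O(r)$, so \eqref{eq:crude} shows that the size is $O(r)$ throughout, including on $[0,t_0]$.

Finally, $\V=\infty$ when $y\in\mathcal P\setminus\{y^\star\}$, by Lemma~\ref{lem:rest}(ii). By \eqref{eq:pos}, $I$ has a positive lower bound on $\mathcal K\cap\{\beta'\le\V\le2\gamma\}$ for every $\beta'>0$. Noise-free paths from $\mathcal K\cap\{\V\le2\gamma\}$ therefore satisfy $\V\to0$ uniformly. Hence $y\to y^\star$ and $e\to-\eta\Psi(y^\star)$ uniformly, and all these paths lie in $\Ball_{\rho/2}$ at one fixed time. By \eqref{eq:gronwall} and \eqref{eq:gauss}, the noisy path enters $\Ball_\rho$ by that time with bounded size, except with probability $C\ee^{-c/\sigma^2}$. Taking $\Lambda$ large and decreasing $c$ and $\sigma_0$ completes the induction.\hfill$\square$

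\subsection{Proof for Theorem~\ref{thm:sharp}}\label{app:sharp}
Let $\Gen$ be the generator. Since $\osc E_{i,t}\le\ee^{-\alpha t}\osc E_{i,0}+\eta B$, any invariant probability measure $\pi$ is supported on $\{\max_i\osc e_i\le\eta B\}$. An integrable difference of two identically distributed variables has mean zero, as truncation shows. Because $\nabla H$ and $\Gen H$ are bounded, It\^o's formula then gives
\begin{equation}\label{eq:stat}
\textstyle\int\Gen H\,d\pi=0.
\end{equation}

\noindent\textbf{Part (i).}
Here $\ip{\Psi(\hat y)}{\hat y-y^\star}=0$. Let $\kappa_i=\sum_{a\ne a'\in\mathcal A_i}y_ay_{a'}$, which is the trace of $\nabla^2\phi_i^*(x_i)$. Then
\[
\Gen H=\ip{\hat y-y}{\Psi(\hat y)}+\tfrac{\sigma^2}{2d}\textstyle\sum_i\kappa_i.
\]
Put $y^s=\nabla\phi^*(x+se)$ and $u=\Psi(\hat y)$. Block $i$ of the first term equals
\[
\frac12\int_0^1\sum_{a\ne a'\in\mathcal A_i}y^s_ay^s_{a'}(e_a-e_{a'})(u_a-u_{a'})\,ds.
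\]
On the support of $\pi$ we have $y^s_a\le\ee^{\eta B}y_a$, so this is at most $\frac12\eta B^2\ee^{2\eta B}\kappa_i$ in absolute value. Thus $\Gen H>0$ there, contradicting \eqref{eq:stat}. The second assertion follows from Remark~\ref{rem:inv}.

\noindent\textbf{Parts (ii) and (iii).}
Write the blocks of the state as $(x_i,-x_i)$ and $(e_i,-e_i)$, with scalars $x_i,e_i$. Put $m_i=\tanh x_i$, $\hat m_i=\tanh(x_i+e_i)$, and $s_i=1-m_i^2$. Then $H=\sum_i\log\cosh x_i$, and on functions of $x$,
\[
\Gen=-\hat m_2\partial_1+\hat m_1\partial_2+\tfrac{\sigma^2}8(\partial_1^2+\partial_2^2).
\]
In both parts $|e_i|\le\eta$. We have
\[
\Gen H=\hat m_1m_2-\hat m_2m_1+\tfrac{\sigma^2}8(2-\|m\|^2).
\]
Pinsker's inequality gives $\|m\|^2+\|\hat m\|^2\le C\V$. So \eqref{eq:stat} yields $\int\V\,d\pi\ge c\sigma^2$.

Let $U=1+H$, so that $U\le1+|x_1|+|x_2|\le3U$. Since $|\hat m_i-m_i|\le\eta\ee^{2\eta}s_i$, we have $\Gen(U^2)\ge-2\eta\ee^{2\eta}U(s_1+s_2)$. For $f=x_1m_2-x_2m_1$, direct computation gives
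\begin{align*}
\Gen f={}&-\ip{m}{\hat m}+x_1\hat m_1s_2+x_2\hat m_2s_1\\
&+\tfrac{\sigma^2}4(x_2m_1s_1-x_1m_2s_2).
\end{align*}
Using $x_i\hat m_i\ge|x_i|-C$, $|x_i|s_i\le1$, and $\sigma\le1$, we obtain $\Gen f\ge\frac34U(s_1+s_2)-C$. Set $G=U^2+3\eta\ee^{2\eta}f+C_5$ with $C_5$ large. As $|f|\le3U$,
\begin{equation}\label{eq:G}
\tfrac12U^2\le G\le CU^2,\qquad\Gen G\ge-C.
\end{equation}
For $\sigma=0$, integrating \eqref{eq:G} in time proves (iii).

If $|x_i|$ is the larger of $|x_1|$ and $|x_2|$, then $|\partial_if|\le2$ and $|\partial_i(U^2)|=2U|m_i|$. Hence $\|\nabla G\|^2\ge cG$ whenever $G$ exceeds a constant $G_0$. For $q>2$, let $\Phi=(G-G_0)_+^q$. By \eqref{eq:G},
\[
\Gen\Phi\ge q(G-G_0)_+^{q-1}\big(c(q-1)\sigma^2-C\big).
\]
Take $q=C_6/\sigma^2$ with $C_6$ large. Then $\Gen\Phi\ge0$, with strict inequality on $\{G>G_0\}$. This set has positive $\pi$-measure, because $X_1-X_0$ differs from a nondegenerate Gaussian vector by a bounded amount.

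Suppose that $\int U^{2q}d\pi<\infty$. By \eqref{eq:crude} and \eqref{eq:gauss}, the stationary process satisfies $\EE\sup_{t\le1}U(X_t)^{2q}<\infty$. The functions $\Phi$, $\|\nabla\Phi\|$, and $|\Gen\Phi|$ are at most $CU^{2q}$. By the Burkholder--Davis--Gundy inequality, the stochastic integral in It\^o's formula for $\Phi$ is a martingale on $[0,1]$. Therefore $\int\Gen\Phi\,d\pi=0$, a contradiction. Since $U\le1+\V$, this proves (ii).\hfill$\square$

\end{document}
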